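# On the minimax rate in nonlinear error-in-variables models with ordered design points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the nonlinear functional relation with unknown ordered design points in $[0,1]$, a compact parameter set and independent centred errors of bounded variance. Under Lipschitz and contrast conditions the regression parameter can be estimated at the rate $n^{-1/3}(\ln n)^{-2/3}$. For one fixed regression function and normal errors no estimator is faster. An example shows that the $L_1$-norm estimator can be as slow as $n^{-1/3}$.

**Key words:** Nonlinear functional relation, ordered design, minimax rate, minimum contrast estimates, polynomial approximation, $L_1$-norm.

**AMS subject classification:** 62F12, 62C20, 62J02.

## 1 Introduction

In a functional error-in-variables model each observation brings its own nuisance parameter, the unknown design point. What can be learned about the regression parameter depends on what is known about the design.

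Wald (1940) fitted a straight line by dividing the observations into a lower and an upper group. Zwanzig (1997) treated nonlinear models under Lipschitz and contrast conditions. She bounded the error of the $L_1$-norm estimator in terms of the entropy of the set of designs, and obtained the rate $(\ln n/n)^{1/3}$ for ordered designs. The logarithm disappears if one inserts the sharp entropy bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). But $n^{-1/3}$ is the usual rate for estimating the whole design, and one might expect much more for a parameter of fixed dimension. Rates below $\sqrt n$-consistency appear in Taupin (2001) for random unordered designs. For the ordered model we know of no earlier nonparametric lower bound.

Our tools come from the estimation of nonsmooth functionals. Lepski, Nemirovski and Spokoiny (1999) combined polynomial approximation with priors that have matching moments, and Cai and Low (2011) developed the method. The closest result is due to Han, Jiao and Mukherjee (2020). They found the rate $(n\ln n)^{-s/(2s+1)}$ for the $L_1$-norm of a signal in Gaussian white noise, over Besov balls $B^s_{q,\infty}$ with $q<\infty$.

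We determine how far the bound for ordered designs can be improved under Zwanzig's hypotheses. In the worst case over the regression function, the minimax rate is

$$r_n=n^{-1/3}(\ln n)^{-2/3},$$

which is her rate divided by $\ln n$ (Theorem 1). The lower bound holds for one regression function, independent of $n$, and known normal errors. The upper bound needs only independent centred errors with a known bound on their variances.

The full logarithmic gain comes from the ordering. Designs of bounded variation have entropy of the same order, yet for them no estimator beats $(n\ln n)^{-1/3}$ in the worst case. For suitable finite design sets the entropy rate cannot be improved at all (Theorem 2). Our estimator uses that the Haar coefficients of an ordered design are nonnegative and mostly small. They lie near an endpoint of their range, where polynomials approximate best. Finally, the $L_1$-norm estimator can miss the minimax rate even for a straight line, if the error density jumps at its median (Theorem 3).

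Section 2 states the conditions. Section 3 prepares the lower bounds and Section 4 constructs the estimator. The theorems are collected in Section 5. Zwanzig's smooth design classes are not treated.

## 2 The general setting

We observe

$$y_i=g(\xi_i,\beta^0)+\varepsilon_{1i},\qquad x_i=\xi_i+\varepsilon_{2i},\qquad i=1,\dots,n. \tag{1}$$

The function $g$ is known, and $\beta^0$ lies in a known compact set $\mathcal B\subset\mathbb R^p$. The design $\xi$ is a fixed unknown element of a set $\mathcal X\subset[0,1]^n$. Our main case is

$$\mathcal X_{\rm ord}=\{\xi:\ 0\le\xi_1\le\dots\le\xi_n\le1\}.$$

We use the following conditions, with constants $\sigma>0$ and $0<a\le L$.

**V** The $2n$ errors are independent, with mean zero and variances at most $\sigma^2$.

**L** $|g(x,\beta)-g(x',\beta')|\le L(|x-x'|+\|\beta-\beta'\|)$ on $[0,1]\times\mathcal B$.

**Con** The pair $(\xi,\beta^0)$ satisfies, for all $\beta\in\mathcal B$,
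$$\frac1n\sum_{i=1}^n\big(g(\xi_i,\beta)-g(\xi_i,\beta^0)\big)^2\ge a^2\|\beta-\beta^0\|^2 .$$

Constant designs are ordered. Hence the hypotheses of Corollary 1(i) of Zwanzig (1997) imply **V**, **L**, and **Con** at every pair. She also assumes

**E** The errors are i.i.d., $P(\varepsilon\ge0)=1/2$, and for some $\kappa>0$ both $P(0\le\varepsilon\le d)$ and $P(-d\le\varepsilon\le0)$ are at least $\kappa d$ for all small $d>0$.

The $L_1$-norm estimator $(\widetilde\xi,\widetilde\beta)$ minimizes

$$\sum_{i=1}^n\big(|y_i-g(\xi_i,\beta)|+|x_i-\xi_i|\big) \tag{2}$$

over $\mathcal X\times\mathcal B$. Her Theorem 2 gives $\widetilde\beta-\beta^0=O_P(\delta_n)$ under an entropy condition on $\mathcal X$ at the scale $\delta_n$. Up to a constant factor in $\delta_n$, this condition holds for every set of at most $\exp(n\delta_n^2)$ designs, if $n\delta_n^2\ge1$. We quote this for comparison only.

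Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $L,a,\sigma,p$ and the diameter of $\mathcal B$. Throughout, $n$ exceeds a bound depending on the same quantities. We write $T_k$ for the Chebyshev polynomials, $\|\mu\|$ for the total variation norm, and ${\rm TV}(P,P')=\|P-P'\|/2$.

## 3 Designs that cannot be distinguished

### 3.1 The regression function

Call $h$ *dyadic* if $h\in\{1/8,1/16,\dots\}$. The rectangles

$$[2jh,\,2(j+1)h]\times[4h,8h],\qquad j\in\mathbb Z,\quad h\text{ dyadic},$$

have disjoint interiors. Let $\Gamma$ be the union of their boundaries, and put

$$g_*(x,\beta)=\beta+\tfrac12\,{\rm dist}\big((x,\beta),\Gamma\big),\qquad \mathcal B=[0,1]. \tag{3}$$

A distance function is 1-Lipschitz. So $g_*$ satisfies **L** with $L=3/2$, and **Con** with $a=1/2$ at every pair in $[0,1]^n\times\mathcal B$. For dyadic $h$ set $\beta_0=6h$ and $\beta_1=11h/2$. Then

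$$g_*(jh,\beta_0)=6h\quad(j\text{ even}),\qquad g_*(jh,\beta_1)=6h\quad(j\text{ odd}). \tag{4}$$

Thus the responses do not distinguish an even design with $\beta_0$ from an odd design with $\beta_1$. It remains to hide the parity from the $x_i$.

### 3.2 The priors

Let $M$ be the smallest integer with $M\ge2\ln n$ and $M/4$ an odd integer. Then $M\le3\ln n$. The Hermite calculation in the next lemma follows Cai and Low (2011).

**Lemma 1** *There are distributions $\pi_0$ on the even and $\pi_1$ on the odd integers of $[-M,M]$, with second moments at most $900$, and with the following property. Let $U\sim\pi_\iota$ and $N\sim\mathcal N(0,1)$ be independent, and let $\omega^2M\le e^{-3}$. Then the laws of $\omega U+N$ for $\iota=0,1$ have distance ${\rm TV}\le n^{-2}$.*

**Proof:** Since $M/4$ is odd, $q(x)=\big(4T_{M/4}(x/M)/x\big)^4$ is a nonnegative polynomial of degree $M-4$ with $q(0)=1$. Put

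$$p_j=\binom{2M}{M+j}\binom{2M}{M}^{-1}q(j),\qquad |j|\le M .$$

Then $p_0=1$, and $0\le p_j\le256j^{-4}$ for $j\neq0$. A difference of order $2M$ annihilates polynomials of smaller degree, so

$$\sum_j(-1)^jp_j\,j^k=0,\qquad 0\le k\le M .$$

In particular the even and the odd weights have the same sum, which is at least one. Normalizing them gives $\pi_0$ and $\pi_1$. Their first $M$ moments agree, and their second moments are at most $512\sum_{j\ge1}j^{-2}<900$.

The density of $\omega U+N$ with respect to $\mathcal N(0,1)$ is $\sum_kE(\omega U)^kH_k/k!$. Here the Hermite polynomials $H_k$ are orthogonal with squared norms $k!$. The squared $L_2$-distance of the two densities is therefore at most

$$4\sum_{k>M}\frac{(\omega M)^{2k}}{k!}\le4\sum_{k>M}(e\omega^2M)^k\le e^{-2M}\le n^{-4}.\qquad\square$$

Divide $\{1,\dots,n\}$ into $B\le n$ consecutive blocks of size at most $2n/B$. Choose a dyadic $h$ and centres $c_b\in2h\mathbb Z\cap[Mh,1-Mh]$. Let $\Pi_\iota$ be the law of the design

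$$\xi_i=c_b+hU_b\quad(i\text{ in block }b),\qquad U_1,\dots,U_B\ \text{ i.i.d. with law }\pi_\iota. \tag{5}$$

**Lemma 2** *Let $g=g_*$, let the errors be i.i.d. $\mathcal N(0,\sigma^2)$, and suppose*

$$2nMh^2/B\le e^{-3}\sigma^2. \tag{6}$$

*Suppose there are priors $\Pi_0',\Pi_1'$ on $\mathcal X$ with*

$${\rm TV}\Big(\int P_{\xi,\beta_\iota}\,d\Pi_\iota,\ \int P_{\xi,\beta_\iota}\,d\Pi'_\iota\Big)\le\frac1{10},\qquad\iota=0,1. \tag{7}$$

*Then every estimator $\bar\beta$ satisfies $\sup_{\mathcal X\times\mathcal B}P_{\xi,\beta}(|\bar\beta-\beta|\ge h/4)\ge1/3$.*

**Proof:** Consider first the mixtures formed with $\Pi_0$ and $\Pi_1$. By (4), under both the $y_i$ are i.i.d. $\mathcal N(6h,\sigma^2)$ and independent of the $x_i$. In a block of size $k$ the mean of the $x_i$ is sufficient for $U_b$. After rescaling it equals $\omega U_b+N$ with $\omega=h\sqrt k/\sigma$. By (6) and Lemma 1 the two mixtures have distance at most $Bn^{-2}\le1/n$.

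The mixtures formed with $\Pi_0'$ and $\Pi_1'$ thus have distance at most $1/3$. Every test between them has an error probability of at least $1/3$. Apply this to the test that selects the $\beta_\iota$ nearest to $\bar\beta$, and note that $\beta_0-\beta_1=h/2$. $\square$

## 4 A corrected minimum contrast estimator

In this section $\xi\in\mathcal X_{\rm ord}$, and **V**, **L** and **Con** hold. We replace each design point by a probability measure that lies within $Cr_n$ of it on average. This measure depends polynomially on the design, so it can be estimated almost without bias. We then integrate the least squares criterion against the estimated measure. Correcting a criterion by unbiased estimation is a standard idea in measurement error models, see Stefanski (1989).

Put $\Delta=(\ln n/n)^{1/3}=r_n\ln n$. Let $W$ be the largest power of two not exceeding $(\ln n)/3000$, and set

$$J=2\log_2W,\qquad d_j=\lceil W2^{-j/4}\rceil\quad(0\le j\le J),\qquad D=\sum_{j=0}^Jd_j .$$

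Since $d_j\le2W2^{-j/4}$, we have

$$D\le13W,\qquad \sum_j(j+1)d_j\le80W. \tag{8}$$

Let $m$ be the smallest multiple of $2D2^J$ with $m\ge n\Delta$. Then $m\le2n\Delta$. We work with the blocks $A_b=\{(b-1)m+1,\dots,bm\}$, where $1\le b\le B=\lfloor n/m\rfloor$.

### 4.1 The localization

The $x_i$ with odd index serve to locate the blocks, by the median of means (Nemirovsky and Yudin, 1983). From the odd indices of $A_b$ form $k=\lceil24\ln n\rceil$ disjoint groups of size $\lfloor m/(2k)\rfloor$. Let $q_b$ be a median of the $k$ group means of the $x_i$. For $1<b<B$ put

$$l_b=q_{b-1}-20\sigma\Delta,\qquad l_b'=q_{b+1}+20\sigma\Delta,\qquad K=8(2+40\sigma)L^2/a^2 .$$

We *retain* block $b$ if $1<b<B$ and $l_b'-l_b\le K\Delta$. Let $G$ be the union of the retained blocks.

**Lemma 3** *There is an event $\Omega$, determined by the $x_i$ with odd index, with $P(\Omega)\ge1-n^{-2}$ and the following properties. On $\Omega$ the design points of each retained block lie in $[l_b,l_b+K\Delta]$, and*

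$$\frac1n\sum_{i\in G}\big(g(\xi_i,\beta)-g(\xi_i,\beta^0)\big)^2\ge\frac{a^2}2\|\beta-\beta^0\|^2\qquad\text{for all }\beta\in\mathcal B. \tag{9}$$

**Proof:** A group mean has variance at most $4k\sigma^2/m\le100\sigma^2\Delta^2$. It deviates from its expectation by more than $20\sigma\Delta$ with probability at most $1/4$. By Hoeffding's inequality,

$$\min_{A_b}\xi_i-20\sigma\Delta\le q_b\le\max_{A_b}\xi_i+20\sigma\Delta$$

fails with probability at most $e^{-k/8}\le n^{-3}$. Let $\Omega$ be the event that it holds for all $b$.

On $\Omega$ the ordering gives $l_b\le\xi_i\le l_b'$ for $i\in A_b$. The lengths of these intervals telescope:

$$\sum_{1<b<B}(l_b'-l_b)\le2+40\sigma\Delta B\le2+40\sigma .$$

Hence the number of indices outside $G$ is at most

$$\frac{(2+40\sigma)m}{K\Delta}+3m\le\frac{na^2}{2L^2}.$$

By **L**, each omitted term is at most $L^2\|\beta-\beta^0\|^2$. So (9) follows from **Con**. $\square$

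### 4.2 A polynomial randomization of the design

The next lemma is a probabilistic form of the classical endpoint estimate of Timan, proved with a Jackson kernel (see DeVore and Lorentz, 1993).

**Lemma 4** *For each integer $d\ge1$ there are signed measures $\mu_{d,0},\dots,\mu_{d,d}$ on $[0,1]$ with $\sum_k\|\mu_{d,k}\|\le18^d$ such that, for every $u\in[0,1]$,*

$$Q_d(u)=\sum_{k=0}^du^k\mu_{d,k}$$

*is a probability measure, and $V\sim Q_d(u)$ satisfies*

$$E(V-u)^2\le C\big(u\,d^{-2}+d^{-4}\big). \tag{10}$$

**Proof:** Put $N=\lfloor d/3\rfloor+1$. Let $\tau$ have density proportional to $(\sin(Nt/2)/\sin(t/2))^6$ on $[-\pi,\pi]$. This function is at most $\min(N,\pi/|t|)^6$, and it is at least $(2N/\pi)^6$ for $|t|\le\pi/N$. Hence $E\tau^4\le Cd^{-4}$.

Write $u=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and let $Q_d(u)$ be the law of $V=\sin^2((\theta+\tau)/2)$. Then $|\sqrt V-\sqrt u|\le|\tau|/2$, so $|V-u|\le\sqrt u\,|\tau|+\tau^2/4$. This gives (10).

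The density of $\tau$ has the form $(2\pi)^{-1}(1+2\sum_{k=1}^d\gamma_k\cos kt)$ with $|\gamma_k|\le1$. Since $\cos k\theta=T_k(1-2u)$, we have for bounded measurable $f$

$$Ef(V)=\frac1{2\pi}\int_{-\pi}^{\pi}f\big(\sin^2(t/2)\big)\Big(1+2\sum_{k=1}^d\gamma_k\cos(kt)\,T_k(1-2u)\Big)dt .$$

Expansion in powers of $u$ defines the $\mu_{d,k}$. The coefficients of $T_k(1-2u)$ alternate in sign, so their absolute sum is $T_k(3)\le6^k$. Finally $1+2\sum_{k=1}^d6^k\le18^d$. $\square$

Fix a retained block $A_b$. Let $S_b$ be the projection of $[l_b,l_b+K\Delta]$ onto $[0,1]$, and put

$$u_i=\frac{\xi_i-l_b}{K\Delta},\qquad z_i=\frac{x_i-l_b}{K\Delta},\qquad i\in A_b .$$

On $\Omega$ the $u_i$ are nondecreasing and lie in $[0,1]$. Also, $S_b$ is then an interval of length at most $K\Delta$ containing all design points of the block.

Halve the block $J$ times. This gives $2^J$ *cells*, whose common length is a multiple of $2D$. A cell $I$ determines a chain $A_b=I_0\supset I_1\supset\dots\supset I_J=I$. For a vector $v$, let $\lambda_0(v)$ be its mean over $I_0$. For $j\ge1$, let $\lambda_j(v)$ be its mean over the right half of $I_{j-1}$ minus its mean over the left half. Put $\alpha_0=1$, and $\alpha_j=1/2$ or $-1/2$ according as $I_j$ is the right or the left half. The mean of $u$ over $I$ is then

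$$\bar u_I=\sum_{j=0}^J\alpha_j\lambda_j(u).$$

Let $\Phi_I(v_0,\dots,v_J)$ be the point of $S_b$ nearest to $l_b+K\Delta\sum_j\alpha_jv_j$. On $\Omega$ the ordering gives $\lambda_j(u)\in[0,1]$. We may therefore define $\nu_I$ as the law of $\Phi_I(V_0,\dots,V_J)$, with independent $V_j\sim Q_{d_j}(\lambda_j(u))$.

**Lemma 5** *On $\Omega$ each retained block satisfies*

$$\frac1m\sum_{I\subset A_b}\sum_{i\in I}\int(x-\xi_i)^2\,\nu_I(dx)\le Cr_n^2 .$$

**Proof:** Draw $i$ uniformly from $A_b$, let $I$ be its cell, and then draw the $V_j$. Write $\|\cdot\|_2$ for the $L_2$-norm in this experiment.

The oscillations of $u$ on disjoint intervals sum to at most one. Consequently

$$\|u_i-\bar u_I\|_2^2\le2^{-J}=W^{-2},\qquad E\lambda_j(u)\le2^{1-j}.$$

By (10),

$$\|V_j-\lambda_j(u)\|_2\le C\big(2^{-j/2}d_j^{-1}+d_j^{-2}\big)\le C\big(2^{-j/4}W^{-1}+2^{j/2}W^{-2}\big).$$

Since $2^{J/2}=W$, summation gives $\|\sum_j\alpha_jV_j-u_i\|_2\le C/W$. Projection onto $S_b$ does not increase the distance to $\xi_i$, and $K\Delta/W\le Cr_n$. $\square$

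### 4.3 The contrast function

We estimate $\nu_I$ from the $x_i$ with even index. For $1\le q\le D$, define $\lambda_j^q$ like $\lambda_j$, but with all means restricted to the indices $i\equiv2q\pmod{2D}$. Assign to level $j$ the residues $q(j,1),\dots,q(j,d_j)$, so that each of $1,\dots,D$ is used exactly once. For $\mathbf k=(k_0,\dots,k_J)$ with $0\le k_j\le d_j$, put

$$Z_{\mathbf k}=\prod_{j=0}^J\prod_{l=1}^{k_j}\lambda_j^{q(j,l)}(z),\qquad \mu_{\mathbf k}=\bigotimes_{j=0}^J\mu_{d_j,k_j},\qquad N_I=\sum_{\mathbf k}|Z_{\mathbf k}|\,\|\mu_{\mathbf k}\| .$$

If $N_I\le n^{1/10}$, let $\widehat\nu_I$ be the image of $\sum_{\mathbf k}Z_{\mathbf k}\mu_{\mathbf k}$ under $\Phi_I$. Otherwise let $\widehat\nu_I=0$. Thus $\widehat\nu_I$ is an observable signed measure on $S_b$ with $\|\widehat\nu_I\|\le n^{1/10}$.

Let $E'$ denote expectation given the $x_i$ with odd index.

**Lemma 6** *On $\Omega$, every bounded measurable $f$ satisfies*

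$$\Big|E'\!\int f\,d\widehat\nu_I-\int f\,d\nu_I\Big|\le2n^{-1/20}\sup_{S_b}|f| .$$

**Proof:** The measure $\nu_I$ is the image of $\sum_{\mathbf k}\prod_j\lambda_j(u)^{k_j}\mu_{\mathbf k}$ under $\Phi_I$, and $\sum_{\mathbf k}\|\mu_{\mathbf k}\|\le18^D$. Under $E'$ the factors of $Z_{\mathbf k}$ are independent, because they use different residues. Their means $\lambda_j^q(u)$ lie in $[0,1]$.

Consider an interval made of $N$ runs of $2D$ consecutive indices. The restricted mean of $u$ differs from the full mean by at most the average oscillation of $u$ on these runs, hence by at most $1/N$. Therefore $|\lambda_j^q(u)-\lambda_j(u)|\le4D2^J/m$. Without the truncation, the bias is thus at most

$$18^D\,\frac{4D^22^J}{m}\,\sup_{S_b}|f|\le n^{-1/20}\sup_{S_b}|f| .$$

Next, $m\Delta^2\ge\ln n\ge D$ and $K\ge2\sigma$. So the conditional variance of $\lambda_j^q(z)$ is at most

$$\frac{4D2^j\sigma^2}{mK^2\Delta^2}\le2^j .$$

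By (8) we get $E'Z_{\mathbf k}^2\le\prod_j(1+2^j)^{d_j}\le2^{80W}$. Minkowski's inequality gives

$$E'N_I^2\le18^{26W}2^{80W}\le e^{140W}\le n^{1/20}.$$

The truncation changes the expectation by at most $n^{-1/10}E'N_I^2\,\sup_{S_b}|f|\le n^{-1/20}\sup_{S_b}|f|$. $\square$

Let $\mathcal B_n$ be a maximal $r_n$-separated subset of $\mathcal B$. It has at most $n^p$ points. With $I$ running over the cells of all retained blocks, define

$$\widetilde C_n(\beta)=\frac1n\sum_I\sum_{i\in I}\int\big(y_i-g(x,\beta)\big)^2\,\widehat\nu_I(dx),\qquad \widehat\beta=\arg\min_{\beta\in\mathcal B_n}\widetilde C_n(\beta). \tag{11}$$

Ties are broken in a fixed order. The estimator uses $g,\mathcal B,L,a$ and $\sigma$, and nothing else about the errors.

### 4.4 The approximation and the separation condition

Write $t_\beta=\|\beta-\beta^0\|$ and

$$\widehat C_n(\beta)=\frac1n\sum_I\sum_{i\in I}\int\big(g(\xi_i,\beta^0)-g(x,\beta)\big)^2\,\widehat\nu_I(dx),$$

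$$R_n(\beta)=\frac1n\sum_I\sum_{i\in I}\varepsilon_{1i}\int\big(g(x,\beta^0)-g(x,\beta)\big)\,\widehat\nu_I(dx).$$

Expanding the square shows that $\widetilde C_n-\widehat C_n-2R_n$ does not depend on $\beta$.

**Lemma 7** *With probability at least $1-2n^{-2}$,*

$$\frac{a^2}8t_\beta^2-Cr_n^2\le\widehat C_n(\beta)\le C(t_\beta^2+r_n^2)\qquad\text{for all }\beta\in\mathcal B_n. \tag{12}$$

*Moreover, $R^*=\max\{|R_n(\beta)|/t_\beta:\beta\in\mathcal B_n,\ \beta\ne\beta^0\}$ satisfies $E(R^*)^2\le r_n^2$.*

**Proof:** Work on $\Omega$, conditionally on the $x_i$ with odd index. Define $C_n$ like $\widehat C_n$, with $\nu_I$ in place of $\widehat\nu_I$. The $\nu_I$ are probability measures. Hence **L**, (9) and Lemma 5 give the separation

$$\frac{a^2}4t_\beta^2-Cr_n^2\le C_n(\beta)\le2L^2t_\beta^2+Cr_n^2. \tag{13}$$

On $S_b$ the integrands are bounded by

$$H_\beta=L^2(t_\beta+K\Delta)^2\le C(\ln n)^2(t_\beta^2+r_n^2).$$

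Lemma 6 gives $|E'\widehat C_n(\beta)-C_n(\beta)|\le2n^{-1/20}H_\beta$.

The retained blocks, at most $n/m$ in number, contribute conditionally independent terms to $\widehat C_n(\beta)$. Each is bounded in absolute value by $(m/n)n^{1/10}H_\beta$. By Hoeffding's inequality, a deviation from $E'\widehat C_n(\beta)$ of more than $n^{-1/20}H_\beta$ has conditional probability at most

$$2\exp\big(-n^{-3/10}/(4\Delta)\big)\le2\exp(-n^{1/40}).$$

So, with conditional probability at least $1-n^{-2}$, all $\beta\in\mathcal B_n$ satisfy

$$|\widehat C_n(\beta)-C_n(\beta)|\le3n^{-1/20}H_\beta\le\frac{a^2}8(t_\beta^2+r_n^2).$$

Together with (13) and Lemma 3 this proves (12).

For the last assertion we use Nemirovski's inequality (see Dümbgen et al., 2010): independent centred random vectors $X_i$ in $\mathbb R^N$ satisfy

$$E\Big\|\sum_iX_i\Big\|_\infty^2\le2e\ln(N+2)\sum_iE\|X_i\|_\infty^2 .$$

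Given all the $x_i$, the coefficient of $\varepsilon_{1i}$ in $R_n(\beta)/t_\beta$ is fixed and has absolute value at most $Ln^{-9/10}$. Hence $E(R^*)^2\le Cn^{-4/5}\ln n\le r_n^2$. $\square$

## 5 The rates of convergence

### 5.1 Ordered designs

**Theorem 1** *Let $r_n=n^{-1/3}(\ln n)^{-2/3}$, and let $n$ be sufficiently large.*

*i) Suppose* **V** *and* **L**. *At every pair $(\xi,\beta^0)\in\mathcal X_{\rm ord}\times\mathcal B$ satisfying* **Con**, *the estimator (11) obeys*

$$E_{\xi,\beta^0}\|\widehat\beta-\beta^0\|^2\le Cr_n^2 .$$

*ii) For the model (3) with i.i.d. $\mathcal N(0,\sigma^2)$ errors, every estimator $\bar\beta$ obeys*

$$\sup_{\mathcal X_{\rm ord}\times\mathcal B}P_{\xi,\beta}\big(|\bar\beta-\beta|\ge cr_n\big)\ge\frac13 .$$

**Proof:** i) Choose $\beta^*\in\mathcal B_n$ within $r_n$ of $\beta^0$, and put $t=\|\widehat\beta-\beta^0\|$. On the event (12), the inequality $\widetilde C_n(\widehat\beta)\le\widetilde C_n(\beta^*)$ gives

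$$\frac{a^2}8t^2\le Cr_n^2+2R^*(t+r_n).$$

Thus $t^2\le C(r_n^2+(R^*)^2)$ on this event. Its complement has probability at most $2n^{-2}$, and $t$ is bounded by the diameter of $\mathcal B$. Now take expectations and use Lemma 7.

ii) Let $h$ be the largest dyadic number with $8nM^2h^3\le e^{-3}\sigma^2$. It is of order $r_n$. In (5) take $B=\lfloor1/(2Mh)\rfloor$ and $c_b=(2b-1)Mh$. The design points of block $b$ lie in $[2(b-1)Mh,\,2bMh]$, so both priors are supported on $\mathcal X_{\rm ord}$. Since $B\ge1/(4Mh)$, condition (6) holds. Apply Lemma 2 with $\Pi_\iota'=\Pi_\iota$. $\square$

The model in ii) satisfies **V**, **L**, **E**, and **Con** everywhere. Its minimax mean squared error is therefore exactly of order $r_n^2$. Particular regression functions may allow faster rates. The constants in i) are large, and (11) is not proposed for practical use.

**Remark.** Continuous differentiability of $g$ does not restore the rate $n^{-1/2}$. Let $1<s<3/2$, and let $\chi$ be smooth, with support in $(4,8)$ and $\chi=1$ on $[5,7]$. Put

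$$g(x,\beta)=\beta+c\sum_{h\ \rm dyadic}h^s\chi(\beta/h)\sin^2\frac{\pi x}{2h}.$$

The summands have disjoint supports, first derivatives $O(h^{s-1})$ and second derivatives $O(h^{s-2})$. So the gradient of $g$ is Hölder continuous of order $s-1$, and **L** and **Con** hold for small $c$. Relation (4) holds with $\beta_1=6h-ch^s$. The same proof gives a lower bound of order $r_n^s$, and $\sqrt n\,r_n^s\to\infty$.

### 5.2 Other design sets

Let $\mathcal X_{\rm var}=\{\xi\in[0,1]^n:\sum_i|\xi_{i+1}-\xi_i|\le1\}$. This set contains $\mathcal X_{\rm ord}$, and its elements are differences of bounded ordered sequences. So the two sets have entropy of the same order.

**Theorem 2** *Consider the model (3) with i.i.d. $\mathcal N(0,\sigma^2)$ errors, and let $n$ be sufficiently large.*

*i) Every estimator satisfies*
$$\sup_{\mathcal X_{\rm var}\times\mathcal B}P_{\xi,\beta}\big(|\bar\beta-\beta|\ge c(n\ln n)^{-1/3}\big)\ge\frac13 .$$

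*ii) For each $\delta\in[4n^{-1/2},1/\ln n]$ there is a set $\mathcal X\subset[0,1]^n$ of at most $\exp(n\delta^2)$ designs such that every estimator satisfies*
$$\sup_{\mathcal X\times\mathcal B}P_{\xi,\beta}\big(|\bar\beta-\beta|\ge c\delta\big)\ge\frac13 .$$

**Proof:** In both cases we use (5) with all $c_b=1/2$.

i) Let $h$ be the largest dyadic number with $4800nMh^3\le e^{-3}\sigma^2$, and let $B=\lfloor1/(1200h)\rfloor$. Then $Mh\le1/2$ and (6) holds. Since $E|U_b|\le30$, the expected variation of the design is at most $60Bh\le1/20$. Hence $\Pi_\iota(\mathcal X_{\rm var})\ge19/20$. Conditioning on $\mathcal X_{\rm var}$ gives priors satisfying (7), and Lemma 2 applies.

ii) Let $B=n$, and let $h$ be the largest dyadic number not exceeding $\delta\min(1/6,\sigma/200)$. Again $Mh\le1/2$ and (6) holds. Condition $\Pi_\iota$ on the event $\sum_iU_i^2\le18000n$, which has probability at least $19/20$.

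We thin the conditioned priors by Maurey's sampling argument (Pisier, 1981). Let $\Lambda_\xi$ be the density of $(x_1,\dots,x_n)$ under $\xi$ with respect to its law $P_*$ under the constant design $1/2$. On the conditioning event,

$$\int\Lambda_\xi^2\,dP_*=\exp\Big(h^2\sum_iU_i^2/\sigma^2\Big)\le e^{n\delta^2/2}.$$

Draw $N=\lfloor e^{n\delta^2}/2\rfloor$ independent designs from the conditioned prior. The expected squared $L_2(P_*)$-distance between the average of their densities and the mixture density is at most

$$e^{n\delta^2/2}/N\le4e^{-n\delta^2/2}\le4e^{-8}.$$

Some realization therefore gives ${\rm TV}\le e^{-4}<1/20$. By (4), the law of the responses is the same for all these designs. So the empirical distribution $\Pi_\iota'$ of this realization satisfies (7). Let $\mathcal X$ be the union of the supports of $\Pi_0'$ and $\Pi_1'$, and apply Lemma 2. $\square$

By ii), in the stated range of $\delta$, the rate in Theorem 2 of Zwanzig (1997) is the best that any estimator can guarantee from her entropy condition alone.

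### 5.3 The $L_1$-norm estimator

Condition **E** permits a jump of the error density at the median. In linear regression with known design such a jump changes the limit law of the $L_1$-norm estimator but not its rate (Knight, 1998). With an unknown ordered design it can pass the error of the fitted design on to the parameter.

Take $g(x,\beta)=\beta-x$, $\mathcal B=[-1,1]$, $\beta^0=0$ and $\xi_i=1/4+i/(2n)$. Let the errors be i.i.d. with density

$$\tfrac18\mathbf 1_{[-4,0]}+\tfrac14\mathbf 1_{(0,1]\cup(3,4]}. \tag{14}$$

Mean and median are zero, and **V**, **L**, **Con** and **E** hold. The mean of the $x_i+y_i$ is $\sqrt n$-consistent.

**Theorem 3** *In this example, any minimizer of (2) over $\mathcal X_{\rm ord}\times\mathcal B$ satisfies*

$$P\big(|\widetilde\beta-\beta^0|\ge cn^{-1/3}\big)\to1 .$$

**Proof:** Put $u=\widetilde\xi-\xi$, $w_{1i}=\widetilde\beta-u_i$ and $w_{2i}=u_i$. Then $w$ minimizes $\sum_{j,i}|w_{ji}-\varepsilon_{ji}|$ over a convex set $\mathcal W$, the corresponding affine image of $\mathcal X_{\rm ord}\times\mathcal B$. Hence there are subgradients $s_{ji}\in[-1,1]$, equal to ${\rm sign}(w_{ji}-\varepsilon_{ji})$ when $w_{ji}\ne\varepsilon_{ji}$, with

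$$\sum_{j,i}s_{ji}(w'_{ji}-w_{ji})\ge0\qquad\text{for all }w'\in\mathcal W. \tag{15}$$

*Step 1.* We show that, with probability tending to one,

$$\frac1n\sum_i|u_i|\le5|\widetilde\beta|+Cn^{-2/5}. \tag{16}$$

The design $\xi-1/4$ and the parameter $-1/2$ give the point $w'\equiv-1/4$ of $\mathcal W$. Also $-s_{ji}w_{ji}\le w_{ji}\,{\rm sign}\,\varepsilon_{ji}$. So (15) implies

$$\sum_{j,i}\phi(\varepsilon_{ji},w_{ji})\le0,\qquad \phi(e,v)=2\cdot\mathbf 1\{e<v\}-1-4v\,{\rm sign}\,e. \tag{17}$$

By (14), the function $\Psi(v)=E\phi(\varepsilon,v)=2P(\varepsilon<v)-1$ is $\frac12$-Lipschitz, and $\Psi(v)+\Psi(-v)=|v|/4$ for $|v|\le1$.

Put $\eta=n^{-2/5}$ and

$$v_{1i}=\eta\lfloor\widetilde\beta/\eta\rfloor-\eta\lfloor\widetilde\xi_i/\eta\rfloor-\eta+\xi_i,\qquad v_{2i}=\eta\lfloor\widetilde\xi_i/\eta\rfloor-\xi_i .$$

Then $0\le w_{ji}-v_{ji}\le2\eta$, so $\phi(e,w_{ji})\ge\phi(e,v_{ji})-8\eta$. Since $\widetilde\xi$ is ordered, $v$ belongs to a fixed set of at most $\exp(Cn^{2/5}\ln n)$ arrays with entries in $[-3,3]$.

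For a fixed such array, $\phi(\varepsilon_{ji},v_{ji})-\phi(\varepsilon_{ji},0)$ is bounded by $14$, with mean $\Psi(v_{ji})$ and variance at most $C|v_{ji}|$. By Bernstein's inequality, the sum of these variables falls below its mean by more than $\frac1{16}\sum|v_{ji}|+n^{3/5}$ with probability at most $\exp(-cn^{3/5})$. Moreover $\sum\phi(\varepsilon_{ji},0)=O_P(\sqrt n)$. A union bound and (17) give, with probability tending to one,

$$Cn^{3/5}\ge\sum_{j,i}\Psi(w_{ji})-\frac1{16}\sum_{j,i}|w_{ji}|\ge\frac18\sum_i|u_i|-\frac9{16}n|\widetilde\beta| .$$

This proves (16).

*Step 2.* Put $k=\lfloor n^{2/3}\rfloor$ and $\rho=\gamma n^{-1/3}$, with a small constant $\gamma>0$. Consider $\lfloor n/k\rfloor$ consecutive windows of $k$ indices. Suppose that $|\widetilde\beta|\le\rho$, and that $|u_i|\le\rho$ throughout a window $I$.

Inside $I$, the sequence $\widetilde\xi$ is constant on at most $4n\rho+1$ consecutive indices. By deleting at most $5\gamma k$ indices from each end of $I$, we thus obtain an interval $I'$ such that $\widetilde\xi$ jumps immediately before and after it. Small shifts of $\widetilde\xi$ on $I'$ are feasible in both directions, so (15) gives $\sum_{I'}(s_{2i}-s_{1i})=0$. On $I$ we have $s_{ji}=-{\rm sign}\,\varepsilon_{ji}$ whenever $|\varepsilon_{ji}|>2\rho$. With $e_i={\rm sign}\,\varepsilon_{1i}-{\rm sign}\,\varepsilon_{2i}$ it follows that

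$$\Big|\sum_{i\in I}e_i\Big|\le2\,\#\{(j,i):i\in I,\ |\varepsilon_{ji}|\le2\rho\}+Y_I+Y_I'. \tag{18}$$

Here $Y_I$ and $Y_I'$ are the largest absolute sums of the $e_i$ over initial and final segments of $I$ of length at most $5\gamma k$.

The event (18) depends only on the errors in $I$. By (14) and Doob's inequality, its right side has expectation at most $C\sqrt{\gamma k}$. Its left side, divided by $\sqrt k$, converges in law to $|\mathcal N(0,2)|$. So we can fix $\gamma$ such that (18) has probability at most $1/4$ for large $n$. The windows are independent. With probability tending to one, (18) therefore fails in at least half of them.

On this event either $|\widetilde\beta|>\rho$, and we are done, or at least half of the windows contain an index with $|u_i|>\rho$. The ordering gives $u_{i'}\ge u_i-(i'-i)/(2n)$ for $i'>i$. If $u_i>\rho$, then $u\ge\rho/2$ at $i$ and the next $\lfloor n\rho\rfloor$ indices. If $u_i<-\rho$, then $u\le-\rho/2$ at $i$ and the preceding $\lfloor n\rho\rfloor$ indices.

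Leave out the first and the last window. Each remaining window of this kind, together with its two neighbours, contributes at least $n\rho^2/2$ to $\sum_i|u_i|$. No index is counted more than three times. Hence $n^{-1}\sum_i|u_i|\ge c\gamma^2n^{-1/3}$, and (16) completes the proof. $\square$
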